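# The optimal trade-off between factorizations and solves in interior-point methods for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is how much progress an interior-point method can extract from one matrix factorization. For conic problems with a barrier of parameter $\nu$, and any $1\le\kappa\le\nu$, we give a limited-memory method that uses each factorization for $O(\kappa)$ solves and reduces the duality gap by a factor $\varepsilon$ with $O(\sqrt{\nu/\kappa}\,\log(1/\varepsilon))$ factorizations. For semidefinite problems of order $n$ we prove a corresponding lower bound. Every deterministic method that uses $F$ factorizations as black boxes needs $\Omega(\min\{n,\ n\log^2(1/\varepsilon)/F\})$ solves and matrix-vector products, whatever scalings and however much memory it uses. The bounds agree up to a constant factor once $F\ge\log^2(3/\varepsilon)$.

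In addition, we show that a semidefinite problem with $m\ge n$ constraints can be solved in $\tilde O(m(\operatorname{nnz}(A)+n^\omega)\log(1/\varepsilon))$ operations of exact arithmetic. Up to logarithms, this is the cost of running the method of conjugate gradients to termination on a single Newton system.

**Keywords:** interior-point method, semidefinite optimization, limited-memory method, sequence of linear systems, oracle complexity.

## 1 Introduction

We consider conic optimization problems on the form

$$\min_{x\in\mathbb R^N}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\in\mathcal K, \tag{P}$$

where $H=H^T\succeq0$, $A\in\mathbb R^{m\times N}$ has full row rank, and $\mathcal K$ is a proper cone with a logarithmically homogeneous self-concordant barrier $f$ of parameter $\nu$. Our main interest is the cone of positive semidefinite matrices of order $n$, for which $\nu=n$ and $N=n(n+1)/2$.

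An interior-point method solves (P) through a sequence of related systems of linear equations. The classical bound is $O(\sqrt\nu\log(1/\varepsilon))$ systems, each with its own factorization, and a factorization usually costs far more than a solve with the factors. Ek and Forsgren [5] suggest letting a limited-memory iterative method, preconditioned by an earlier factorization, work alongside the direct solver. They ask whether this is efficient for the systems of Newton's method and of interior-point methods.

We determine the worst-case answer for semidefinite problems: a factorization that is used $\kappa$ times is worth $\sqrt\kappa$ short Newton steps. Theorem 3.4 gives a method that attains this rate on every problem (P). With $\kappa=\nu$ it needs one factorization for each constant-factor reduction of the gap. Theorem 4.4 is the lower bound. It covers preconditioned conjugate gradients, the quasi-Newton methods of [5] with any memory, and low-rank updates of the factorization. Thus, if a factorization costs as much as $\rho\le n$ solves, the optimal cost of a fixed reduction of the gap is $\Theta(\sqrt{\rho n})$ solves. The classical method pays $O(\rho\sqrt n)$.

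The reuse of factorizations has a long history. Partial updating is due to Karmarkar [11] and was combined with conjugate gradients by Anstreicher [1]. Practical schemes include the correctors of Gondzio [6], the hybrid solver of Wang and O'Leary [23], the quasi-Newton steps of Gondzio and Sobral [7], and the frozen factorizations of Arrizabalaga and Manchester [2]. Vladu [22] bounds the number of quasi-Newton steps by $\tilde O(\sqrt{N\nu}\log(1/\varepsilon))$ for strongly self-concordant barriers. For semidefinite problems, Jiang et al. [10] and Huang et al. [9] make low-rank changes to the scaling matrix, but a rank-one change there may have rank $n$ in the Newton system. In contrast, our counts depend only on $\nu$, and the factorization is never modified.

The closest precursor of our method is a recent method for linear programming [24]. It takes $O(\log(n/\varepsilon))$ long steps and recenters by solving a fixed-point equation based on Smale's parametrization of the central path. Our barrier step reduces to that parametrization for the nonnegative orthant, and we claim nothing new for linear programming. Our inner iteration is Peaceman–Rachford splitting [15] with Halpern's anchoring [8, 13]. Splitting has been applied to barrier subproblems by Lin, Ma, Ye and Zhang [14], and first-order steps alternate with rescaling in, e.g., Peña and Soheili [20]. Our lower bound uses a resisting oracle, as Nemirovski [17] does for linear equations. See also Dereziński, Epperly and Meyer [3]. In contrast to those results, it allows solves with adaptively chosen matrices as well as products.

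Section 2 collects the background. Section 3 gives the method for (P). Section 4 treats semidefinite problems and contains the lower bound and the arithmetic complexity. Section 5 concludes, and two auxiliary lemmas are proved in the Appendix.

### 1.1 Notation

We write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and nullspace, and $\mathcal K^*$ for the dual cone. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product $\langle\cdot,\cdot\rangle$. An unmarked norm is the Euclidean or the Frobenius norm, and $\Pi_{\mathcal U}$ is the orthogonal projector onto a subspace $\mathcal U$. The exponent $\omega\in(2,3]$ is any number such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. The notation $\tilde O$ hides logarithmic factors in the dimensions. Arithmetic is exact, and a scalar square root counts as one operation.

## 2 Background

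In this section we state the known results used in Section 3.

### 2.1 Background on barrier functions

For $w\in\operatorname{int}\mathcal K$, let

$$\tilde w=-\nabla f(w),\qquad \|h\|_w^2=h^T\nabla^2f(w)h,\qquad (\|h\|_w^*)^2=h^T\nabla^2f(w)^{-1}h .$$

The following facts are in [19, Chapter 2]. We have $\nu\ge1$, $\tilde w\in\operatorname{int}\mathcal K^*$, $w^T\tilde w=\nu$, $\nabla^2f(w)w=\tilde w$, and $\nabla f(tw)=\nabla f(w)/t$ for $t>0$. The conjugate barrier of $\mathcal K^*$ is self-concordant, with gradient $-w$ and Hessian $\nabla^2f(w)^{-1}$ at $\tilde w$. Moreover,

$$\|h\|_w\le1\ \Rightarrow\ w+h\in\mathcal K,\qquad \|h\|^*_w\le1\ \Rightarrow\ \tilde w+h\in\mathcal K^*. \tag{1}$$

We compare two interior points by

$$\Phi(u,w)=-(u-w)^T(\tilde u-\tilde w)=u^T\tilde w+w^T\tilde u-2\nu\ \ge0 .$$

Self-concordance gives $\Phi(u,w)\ge r^2/(1+r)\ge r-1$ for $r=\|u-w\|_w$, see [18, Theorem 4.1.7]. Applying this to $f$ and to its conjugate gives

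$$\|u-w\|_w\le1+\Phi(u,w),\qquad \|\tilde u-\tilde w\|^*_w\le1+\Phi(u,w). \tag{2}$$

Expansion shows that, for every scalar $\tau$,

$$-(u-\tau w)^T(\tilde u-\tau\tilde w)=\tau\Phi(u,w)-\nu(1-\tau)^2 . \tag{3}$$

### 2.2 Background on the central path

The linear part of the optimality conditions of (P) defines the affine set

$$\mathcal L=\{(x,s): Ax=b,\ s=Hx+c-A^Ty\text{ for some }y\}.$$

Since $H\succeq0$,

$$(x-x')^T(s-s')\ge0\quad\text{for all }(x,s),(x',s')\in\mathcal L. \tag{4}$$

In particular, the duality gap $x^Ts$ is convex on $\mathcal L$. If $(x,s)\in\mathcal L\cap(\mathcal K\times\mathcal K^*)$, the objective value at $x$ is within $x^Ts$ of the optimal value.

For $B\succ0$ and any $h$, exactly one $(x,s)\in\mathcal L$ satisfies $Bx+s=h$. It is obtained from

$$\begin{pmatrix}H+B&-A^T\\A&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}h-c\\b\end{pmatrix}. \tag{5}$$

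For $B=\nabla^2f(w)$ this is the matrix of an interior-point Newton step. A *factorization* is a factorization of this matrix, and a *solve* is its use for one right-hand side.

As usual in path following, we assume that we are given $\mu_0>0$ and

$$(x_0,s_0)\in\mathcal L,\qquad x_0\in\operatorname{int}\mathcal K,\qquad\|s_0/\mu_0-\tilde x_0\|^*_{x_0}\le\tfrac14 . \tag{6}$$

The pair is strictly feasible, so the central path exists. That is, for each $\mu>0$ there is a point $(x(\mu),s(\mu))\in\mathcal L$ with $s(\mu)=-\mu\nabla f(x(\mu))$. With $w(\mu)=x(\mu)/\sqrt\mu$, this reads

$$\sqrt\mu\,\big(w(\mu),\tilde w(\mu)\big)\in\mathcal L. \tag{7}$$

### 2.3 Background on fixed-point iterations

**Lemma 2.1** (Lieder [13]). *Let $T$ be a nonexpansive map of a Euclidean space with a fixed point $z^*$. Let $z_0=0$ and $z_{i+1}=\frac{i+1}{i+2}T(z_i)$. Then $\frac12\|z_i-T(z_i)\|\le\|z^*\|/(i+1)$.*

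Since $z_{i+1}$ is a convex combination of $0$ and $T(z_i)$, induction also gives $\|z_i-z^*\|\le\|z^*\|$.

## 3 A limited-memory method for conic problems

In this section we give the method and prove the upper bound. The method keeps a feasible pair $(x_k,s_k)$ and a separate point $w_k$ at which the Hessian is evaluated. The point $w_k$ satisfies no linear constraints, and its distance from the central path may be of order $\kappa$.

**Algorithm 1.** A method for (P) with $600\kappa$ solves per factorization.

> Choose an integer $\kappa$ with $1\le\kappa\le\nu$. Set $\theta=1/(1+\sqrt{\kappa/\nu})$, $\eta=1/(120000\kappa)$ and $w_0=x_0/\sqrt{\mu_0}$.
>
> For $k=0,1,\dots$:
>
> 1. Set $\mu_{k+1}=\theta^2\mu_k$, $B=\nabla^2f(w_k)$ and $z=0$. Factorize the matrix of (5).
> 2. For $i=0,\dots,600\kappa-1$:
>    - (barrier step) find $u\in\operatorname{int}\mathcal K$ with $\|u-B^{-1}\tilde u-z\|_{w_k}\le\eta$;
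>    - (solve) find $(x,s)\in\mathcal L$ with $Bx+s=\sqrt{\mu_{k+1}}\,(Bu+\tilde u)$;
>    - set $z=\frac{i+1}{i+2}\,(x-B^{-1}s)/\sqrt{\mu_{k+1}}$.
> 3. Set $w_{k+1}=u$ and $(x_{k+1},s_{k+1})=\frac78(x,s)+\frac18(x_k,s_k)$.

The equation $u-B^{-1}\tilde u=z$ has a unique solution, namely the minimizer of $f(u)+\frac12\|u-z\|_{w_k}^2$. The barrier step therefore involves the cone but none of the data $H,A,b,c$. For the semidefinite cone it is a matrix square root. Besides the factorization, the method stores a constant number of vectors.

We show that the following conditions hold for all $k$:

$$\tau\,\Phi\big(w_k,w(\tau^2\mu_k)\big)\le\kappa+2\nu(1-\tau)^2\quad\text{for all }\tau\in(0,1], \tag{8a}$$

$$(x_k,s_k)\in\mathcal L,\qquad x_k-\tfrac12\sqrt{\mu_k}\,w_k\in\mathcal K,\qquad s_k-\tfrac12\sqrt{\mu_k}\,\tilde w_k\in\mathcal K^*, \tag{8b}$$

$$x_k^Ts_k\le3\nu\mu_k. \tag{8c}$$

Condition (8a) compares $w_k$ with the whole remainder of the central path. For this reason no recentering is needed between factorizations.

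**Lemma 3.1.** *Assume that (6) holds. Then (8) holds for $k=0$.*

*Proof.* Write $s_0/\sqrt{\mu_0}=\tilde w_0+r$. By (6) and homogeneity, $\|r\|^*_{w_0}\le\frac14$. Then (8b) follows from (1), and $x_0^Ts_0\le\mu_0(\nu+\sqrt\nu/4)$ gives (8c).

Let $w=w(\tau^2\mu_0)$ and $\Phi=\Phi(w_0,w)$. By (4) and (7), $(w_0-\tau w)^T(\tilde w_0+r-\tau\tilde w)\ge0$. Hence (3) and (2) give

$$\tau\Phi\le\nu(1-\tau)^2+\tfrac14\|w_0-\tau w\|_{w_0}\le\nu(1-\tau)^2+\tfrac14\big((1-\tau)\sqrt\nu+1+\tau\Phi\big).$$

Using $(1-\tau)\sqrt\nu\le\frac12(1+\nu(1-\tau)^2)$, we obtain $\tau\Phi\le\frac12+\frac32\nu(1-\tau)^2$. ∎

The change of variables $x\mapsto B^{1/2}x$, $s\mapsto B^{-1/2}s$ leaves the algorithm and (8) invariant. When analyzing one iteration we may therefore assume $B=I$, which implies $\tilde w_k=w_k$.

**Lemma 3.2.** *Consider iteration $k$ of Algorithm 1, with $B=I$ and $\mu=\mu_{k+1}$. Assume that (8a) holds. Then, for $\tau\in(0,1]$ and $w=w(\tau^2\mu)$,*

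$$\tau\|w-\tilde w\|\le12\kappa+8\nu(1-\tau)^2. \tag{9}$$

*In every barrier step, both $z$ and $u-\tilde u$ have norm at most $25\kappa$. At the end of the inner loop,*

$$(x,s)=\sqrt\mu\,(u-g,\ \tilde u+g)\quad\text{with}\quad\|g\|\le\tfrac1{40}. \tag{10}$$

*Proof.* Apply (8a) with $\theta\tau$ in place of $\tau$. Since $1-\theta\tau=\theta(\sqrt{\kappa/\nu}+1-\tau)$ and $\frac12\le\theta\le1$,

$$\tau\Phi(w_k,w)\le(\theta^{-1}+4\theta)\kappa+4\theta\nu(1-\tau)^2\le5\kappa+4\nu(1-\tau)^2 .$$

By (2) and $\tilde w_k=w_k$, we have $\|w-\tilde w\|\le2+2\Phi(w_k,w)$. This proves (9).

For an arbitrary $z$, let $u$ solve $u-\tilde u=z$ exactly, and let $(p,q)\in\mathcal L/\sqrt\mu$ satisfy $p+q=u+\tilde u$. Define $T(z)=p-q$ and $g(z)=\frac12(z-T(z))$, so that $(p,q)=(u-g(z),\tilde u+g(z))$. For a second argument $z'$, (4) gives

$$\|T(z)-T(z')\|^2\le\|(u+\tilde u)-(u'+\tilde u')\|^2=\|z-z'\|^2-4\Phi(u,u').$$

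Thus $T$ is nonexpansive, and so is $g$. By (7), $z^*=w(\mu)-\tilde w(\mu)$ is a fixed point of $T$, and (9) with $\tau=1$ gives $\|z^*\|\le12\kappa$. The iterates $z_i$ of Lemma 2.1 therefore satisfy $\|z_i\|\le24\kappa$, and $\|g(z_i)\|\le\frac1{50}$ for $i=600\kappa-1$.

Let $\hat z_i$ be the value of $z$ at the start of inner step $i$, and let $\bar z_i=u-\tilde u$ for the $u$ computed in that step. Then $\|\bar z_i-\hat z_i\|\le\eta$ and $\hat z_{i+1}=\frac{i+1}{i+2}T(\bar z_i)$. By induction, both $\hat z_i$ and $\bar z_i$ are within $(i+1)\eta\le\frac1{200}$ of $z_i$. The norm bounds follow, and in the last step $\|g(\bar z_i)\|\le\frac1{50}+\frac1{200}=\frac1{40}$. ∎

**Lemma 3.3.** *Consider iteration $k$ of Algorithm 1. If (8) holds for $k$, then it holds for $k+1$.*

*Proof.* We use the notation of Lemma 3.2. By (4), (7) and (10),

$$0\le(u-g-\tau w)^T(\tilde u+g-\tau\tilde w)=(u-\tau w)^T(\tilde u-\tau\tilde w)+g^T\big(u-\tilde u-\tau(w-\tilde w)\big)-\|g\|^2 .$$

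Insertion of (3), (9) and $\|u-\tilde u\|\le25\kappa$ gives

$$\tau\Phi(u,w)\le\nu(1-\tau)^2+\tfrac1{40}\big(37\kappa+8\nu(1-\tau)^2\big),$$

which implies (8a) for $w_{k+1}=u$.

The new pair belongs to $\mathcal L$, since $\mathcal L$ is affine. As $\mu\le\mu_k$, (8b) gives $x_k/\sqrt\mu-\frac12w_k\in\mathcal K$. In the identity

$$\frac{x_{k+1}}{\sqrt\mu}-\frac78u=\frac18\Big(\frac{x_k}{\sqrt\mu}-\frac12w_k\Big)+\frac1{16}(w_k-14g),$$

the last term belongs to $\mathcal K$ by (1). Hence $x_{k+1}/\sqrt\mu-\frac12u\in\mathcal K$. The same argument with $\tilde w_k+14g$ applies to $s_{k+1}$, so (8b) holds.

Finally, $x^Ts\le\mu(\nu+g^T(u-\tilde u))\le\frac{13}8\nu\mu$, and $x_k^Ts_k\le3\nu\mu_k\le12\nu\mu$. Convexity of the gap gives $x_{k+1}^Ts_{k+1}\le(\frac{91}{64}+\frac32)\nu\mu\le3\nu\mu$. ∎

**Theorem 3.4.** *Consider Algorithm 1 for solving (P), started from a point that satisfies (6), and let $0<\varepsilon<1$. All pairs $(x_k,s_k)$ are strictly feasible, and $x_k^Ts_k\le\varepsilon\nu\mu_0$ after*

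$$\Big\lceil\sqrt{\nu/\kappa}\,\log(3/\varepsilon)\Big\rceil$$

*iterations. Each iteration uses one factorization, $600\kappa$ solves and $600\kappa$ barrier steps.*

*Proof.* By Lemmas 3.1 and 3.3, (8) holds for all $k$. Strict feasibility follows from (8b). Since $2\log(1+t)\ge t$ on $[0,1]$, we have $\mu_k\le\mu_0\exp(-k\sqrt{\kappa/\nu})$, and (8c) gives the bound. ∎

The choice $\kappa=1$ recovers the short-step bound, while $\kappa=\lfloor\nu\rfloor$ gives $O(\log(1/\varepsilon))$ factorizations. For every $\kappa$, the number of factorizations times the total number of solves is $O(\nu\log^2(3/\varepsilon))$.

## 4 Semidefinite problems

In this section we consider problems on the form

$$\min_{X\in\mathcal S^n}\ \langle C,X\rangle\quad\text{subject to}\quad AX=b,\ \ X\succeq0, \tag{SDP}$$

where $A:\mathcal S^n\to\mathbb R^m$ is onto and has adjoint $A^*$. Here $f=-\log\det$, $\nu=n$ and $N=n(n+1)/2$. The system (5) reduces to a system with the Schur complement $A\mathcal EA^*$, where $\mathcal E=B^{-1}$. At a point $W$, this operator is $\mathcal EZ=WZW$. We first prove the lower bound and thereafter discuss the arithmetic cost.

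### 4.1 A lower bound for black-box methods

A *black-box method* is a deterministic method that knows $n$, $m$, $b$ and $C$, and accesses $A$ only through the *operations*

$$R\mapsto AR,\qquad y\mapsto A^*y,\qquad y\mapsto(A\mathcal EA^*)^{-1}y. \tag{11}$$

Here $\mathcal E$ is any self-adjoint positive definite operator on $\mathcal S^n$, chosen on the basis of all earlier answers. The number of *factorizations* is the number of distinct operators $\mathcal E$ used. Old factorizations remain available, and all other computation and storage is free.

An inner step of Algorithm 1 takes three operations. A conjugate gradient or quasi-Newton step on a Schur complement, preconditioned by an earlier one, takes $O(1)$ operations. So does a rank-one update by the Sherman–Morrison formula.

We call (SDP) *normalized* if $AA^*=I$, $C=I$ and $b=AI$. Then $X_0=S_0=I$ lies on the central path, with $\mu_0=1$ and gap $n$.

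The lower bound is proved by constructing the answers while the method runs. A *state* is a tuple $(\mathcal P,\mathcal D,X,S)$ of two subspaces of $\mathcal S^n$ and two matrices such that

$$\mathcal P\perp\mathcal D,\qquad X\succeq0,\qquad S\succeq0,\qquad X-I\perp\mathcal D,\qquad S-I\perp\mathcal P .$$

The subspaces $\mathcal P$ and $\mathcal D$ are the revealed parts of $\mathcal N(A)$ and $\mathcal R(A^*)$. The matrix $X$ will be primal feasible for one problem that agrees with the answers, and $S$ will be dual feasible for another. We put

$$\Delta=\langle X-I,S-I\rangle=\langle X,S\rangle+n-\operatorname{tr}X-\operatorname{tr}S. \tag{12}$$

A state is *centered* if $XS=\mu I$ and $8n\mu\le\Delta\le72n\mu$ for some $\mu>0$.

The first lemma shows that a solve can be answered without changing $\Delta$, provided that $X$ and $S$ are moved far enough in new directions.

**Lemma 4.1.** *Consider a state with $\Delta>0$ and $\dim\mathcal P+\dim\mathcal D\le N-3$. Given $\mathcal E$ and $R\in\mathcal S^n$, let*

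$$\mathcal W=\mathcal P+\mathcal E\mathcal D+\operatorname{span}\{X-I,\ \mathcal E(S-I),\ R\}.$$

*Assume that $X'=X+\delta X\succeq0$ and $S'=S+\delta S\succeq0$, where*

$$\delta X\perp\mathcal E^{-1}\mathcal W,\qquad\delta S\perp\mathcal W+\operatorname{span}\{\delta X\}, \tag{13a}$$

$$\langle\delta X,\mathcal E^{-1}\delta X\rangle\,\langle\delta S,\mathcal E\,\delta S\rangle\ge4\Delta^2. \tag{13b}$$

*Then there are $P$ and $D$ with $R=P+\mathcal ED$ such that $(\mathcal P+\operatorname{span}\{P\},\ \mathcal D+\operatorname{span}\{D\},\ X',\ S')$ is a state with the same $\Delta$.*

*Proof.* Put $\xi=X-I$ and $\sigma=S-I$. Multiply $\mathcal P,\xi,\delta X,R,P$ by $\mathcal E^{-1/2}$ and $\mathcal D,\sigma,\delta S,D$ by $\mathcal E^{1/2}$. This preserves all inner products between the two groups, so we may assume that $\mathcal E$ is the identity. Then (13a) gives $\xi+\delta X\perp\mathcal D$, $\sigma+\delta S\perp\mathcal P$ and $\langle\xi+\delta X,\sigma+\delta S\rangle=\Delta$.

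Let $\mathcal Z=(\mathcal P+\mathcal D)^\perp$, and write $R=P_0+D_0+r$ with $P_0\in\mathcal P$, $D_0\in\mathcal D$ and $r\in\mathcal Z$. Let $\xi_0=\Pi_{\mathcal Z}\xi$ and $\sigma_0=\Pi_{\mathcal Z}\sigma$. Since $\xi-\xi_0\in\mathcal P$ and $\sigma-\sigma_0\in\mathcal D$, we have $\langle\xi_0,\sigma_0\rangle=\Delta$. The matrices $\xi_0,\sigma_0,r$ lie in $\mathcal W$, so they are orthogonal to $\delta X$ and $\delta S$.

Put $\xi_1=\xi_0+\delta X$ and $\sigma_1=\sigma_0+\delta S$, both in $\mathcal Z$. By (13b), for all scalars $\alpha$ and $\gamma$,

$$\|\alpha\xi_1+\gamma\sigma_1\|^2-\|\alpha\xi_0-\gamma\sigma_0\|^2=\alpha^2\|\delta X\|^2+\gamma^2\|\delta S\|^2+4\alpha\gamma\Delta\ge0 .$$

Hence $\alpha\xi_1+\gamma\sigma_1\mapsto\langle\alpha\xi_0-\gamma\sigma_0,r\rangle$ is a well-defined linear functional of norm at most $\|r\|$ on $\operatorname{span}\{\xi_1,\sigma_1\}$. Since $\dim\mathcal Z\ge3$, it is represented by some $r'\in\mathcal Z$ with $\|r'\|=\|r\|$. Thus

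$$\langle\xi_1,r'\rangle=\langle\xi_1,r\rangle,\qquad\langle\sigma_1,r'\rangle=-\langle\sigma_1,r\rangle .$$

Take $P=P_0+\frac12(r+r')$ and $D=D_0+\frac12(r-r')$. Then $P+D=R$, $P\perp\mathcal D$, $D\perp\mathcal P$, and $\langle P,D\rangle=\frac14(\|r\|^2-\|r'\|^2)=0$. Finally, $\langle\xi+\delta X,D\rangle=\frac12\langle\xi_1,r-r'\rangle=0$ and $\langle\sigma+\delta S,P\rangle=\frac12\langle\sigma_1,r+r'\rangle=0$. ∎

The second lemma restores centrality while losing only a constant factor in $\Delta$.

**Lemma 4.2.** *Consider a state with $\Delta>0$ and $\langle X,S\rangle\le\Delta/8$. Then there is a centered state $(\mathcal P,\mathcal D,X',S')$ with $\Delta'\ge\Delta/4$.*

*Proof.* Let $\xi=X-I$, $\sigma=S-I$ and $\mu'=\Delta/(32n)$. Note that $\xi\notin\mathcal P$, because $\langle\xi,\sigma\rangle\ne0$. Minimize

$$\operatorname{tr}X'+\tfrac12\Delta\alpha^2-\mu'\log\det X'\quad\text{over}\quad X'=I+\alpha\xi+P\succ0,\ \ \alpha\in\mathbb R,\ P\in\mathcal P .$$

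The feasible set contains $I$ and the level sets are compact, so a minimizer exists. Put $S'=\mu'(X')^{-1}$. Stationarity gives $S'-I\perp\mathcal P$ and $\langle\xi,S'-I\rangle=\alpha\Delta$. Also $X'-I\perp\mathcal D$, so we have a state with $\Delta'=\alpha^2\Delta$. Since all four matrices are positive semidefinite,

$$(\alpha-1)^2\Delta=\langle X'-X,S'-S\rangle\le n\mu'+\langle X,S\rangle\le\Delta/4 .$$

Hence $\frac12\le\alpha\le\frac32$, which gives $8n\mu'=\Delta/4\le\Delta'\le9\Delta/4=72n\mu'$. ∎

The third lemma supplies the moves required by Lemma 4.1 and is the source of the square root in the trade-off. Semidefiniteness is paid for from a reserve whose trace is of order $n$. A single move of length $\sqrt n$ costs about $\sqrt n$ of this reserve. However, $K$ moves can be made by turning one large eigenvector, at a total cost of about $\sqrt{nK}$. Throughout, $\beta=1/15000$.

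**Lemma 4.3.** *Let $K$ and $\ell$ be positive integers with $\ell\sqrt K\le\beta\sqrt n$. Starting from $Z=I$, consider at most $\ell$ runs of at most $K$ steps each. At the start of a run, we are given a list of at most $n/400$ subspaces of $\mathcal S^n$, each of dimension at least $N/2$. At each step, we are given a member $\mathcal U$ of the list and a subspace $\mathcal C\subseteq\mathcal S^n$ with $\dim\mathcal C\le n/200$. These data may depend on all earlier steps. Then at every step $Z$ can be replaced by a matrix $Z+\delta Z$ such that*

$$Z+\delta Z\succeq0,\qquad\delta Z\perp\mathcal C,\qquad\|\Pi_{\mathcal U}\,\delta Z\|^2\ge144n .$$

*Proof.* For a listed subspace $\mathcal U$ with orthonormal basis $U_i$, define $\Gamma_{\mathcal U}=\frac2{n+1}\sum_iU_i^2$. This does not depend on the basis, and the standard basis shows that $\Gamma_{\mathcal S^n}=I$. Hence $0\preceq\Gamma_{\mathcal U}\preceq I$ and $\operatorname{tr}\Gamma_{\mathcal U}\ge n/2$. At every step we add $I$ and all $\Gamma_{\mathcal U}$ of the current list to $\mathcal C$. As $n\ge\beta^{-2}$, the enlarged space has dimension at most $n/100$.

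Let $t_0=34\sqrt{nK}$. We maintain a decomposition

$$Z=Z_{\rm old}+vv^T+Y,\qquad Z_{\rm old}\succeq0,\qquad0\preceq Y\preceq I,$$

where initially $Y=I$. Each run will reduce $\operatorname{tr}Y$ by at most $2t_0$. Since $2t_0\ell\le68\beta n\le n/200$, the trace condition of Lemma A.1 is always satisfied.

In the first step of a run, we move the previous term $vv^T$ into $Z_{\rm old}$. The second part of Lemma A.1, with $t=t_0$, then extracts a new vector $v$ from $Y$. The resulting change of $Z$ is orthogonal to $\mathcal C$, and

$$t_0\le\|v\|^2\le2t_0,\qquad v^T\Gamma_{\mathcal U}v\ge t_0/4\ \text{ for all listed }\mathcal U. \tag{14}$$

We keep (14) throughout the run.

In every step, including the first, consider the quadratic form

$$q(e)=\|\Pi_{\mathcal U}(ve^T+ev^T)\|^2=4\sum_i(v^TU_ie)^2 .$$

By (14), its trace is $2(n+1)v^T\Gamma_{\mathcal U}v\ge n\|v\|^2/4$. Its eigenvalues are at most $4\|v\|^2$, so at least $n/32$ of them are at least $\|v\|^2/8$. Let $\mathcal V$ be the set of vectors in the span of the corresponding eigenvectors that are orthogonal to $Mv$ for all $M\in\mathcal C$. Then $\dim\mathcal V\ge n/32-n/100>n/50$.

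Lemma A.1 with $t=t_0/K$ replaces $Y$ by $Y'+ee^T$, where $e\in\mathcal V$. We take the new matrix to be

$$Z_{\rm old}+(v\pm e)(v\pm e)^T+Y'\succeq0 .$$

The total change in the step is $\delta Z=\delta Z_0\pm(ve^T+ev^T)$, where $\delta Z_0$ does not depend on the sign. Both terms are orthogonal to $\mathcal C$. By the parallelogram law, one of the signs gives

$$\|\Pi_{\mathcal U}\,\delta Z\|^2\ge q(e)\ge\frac{t_0^2}{8K}\ge144n .$$

We continue with $v\pm e$ and $Y'$ in place of $v$ and $Y$. The vector $e$ is orthogonal to $v$ and to every $\Gamma_{\mathcal U}v$. Thus $\|v\|^2$ grows by $t_0/K$ and no $v^T\Gamma_{\mathcal U}v$ decreases, so (14) persists for $K$ steps. ∎

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\le m\le n(n-1)/2$, let $0<\varepsilon\le1/25$, and let $F,Q$ be positive integers. Assume that a black-box method finds the optimal value of every normalized (SDP) of these dimensions to within $\varepsilon n$, using at most $F$ factorizations and $Q$ operations. Then*

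$$Q\ge c_0\min\Big\{n,\ \frac{n\log^2(1/\varepsilon)}F\Big\}.$$

*Proof.* We count the evaluation of $b=AI$ as the first operation, and regard each product $AR$ as a use of the identity operator. This increases $F$ and $Q$ by at most one and only affects $c_0$. We may assume that $F\le Q$, and also that $Q\le\beta^2n$, since otherwise there is nothing to prove.

*Runs and phases.* Let $K=\lceil Q/F\rceil$, so that $K\le Q$ and $K\le2Q/F$. Let $\ell=\lfloor\beta\sqrt{n/K}\rfloor\ge1$. An operation starts a new *run* if it uses an operator for the first time, or if the current run already has $K$ operations. There are at most $F+Q/K\le2F$ runs. A *phase* consists of $\ell$ consecutive runs.

Every phase starts from a centered state. The first is $\mathcal P=\mathcal D=\{0\}$, $X=S=I/4$, for which $\mu=1/16$ and $\Delta=9n/16$. Each operation will add at most one dimension to $\mathcal P$ and two to $\mathcal D$.

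*Splitting a matrix.* We show that, once per operation, a given $R$ can be split as in Lemma 4.1 for the operator $\mathcal E$ in use. At the start of the phase, let $G=(X/\sqrt\mu)^{1/2}$ and $\mathcal GZ=GZG$. During the phase we write

$$X=\sqrt\mu\,\mathcal GZ_X,\qquad S=\sqrt\mu\,\mathcal G^{-1}Z_S ,$$

so that initially $Z_X=Z_S=I$. For an operator $\mathcal E$, let $\lambda$ be a median eigenvalue of $\hat{\mathcal E}=\mathcal G^{-1}\mathcal E\mathcal G^{-1}$. Let $\mathcal U^-$ and $\mathcal U^+$ be its spectral subspaces for the eigenvalues at most $\lambda$ and at least $\lambda$. Both have dimension at least $N/2$.

We apply Lemma 4.3 to $Z_X$ with the subspaces $\mathcal U^-$, and to $Z_S$ with the subspaces $\mathcal U^+$. The lists of a run come from all operators used up to and including its first operation. They have at most $F\le n/400$ members and cover every operator used in the run.

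To split $R$, we move first $Z_X$ and then $Z_S$. The spaces $\mathcal C$ express (13a) together with $\operatorname{tr}\delta X=\operatorname{tr}\delta S=0$. Each has dimension at most $3Q+5\le n/200$. The moves satisfy

$$\langle\delta X,\mathcal E^{-1}\delta X\rangle=\mu\langle\delta Z_X,\hat{\mathcal E}^{-1}\delta Z_X\rangle\ge\frac{144n\mu}\lambda,\qquad\langle\delta S,\mathcal E\,\delta S\rangle=\mu\langle\delta Z_S,\hat{\mathcal E}\,\delta Z_S\rangle\ge144n\mu\lambda .$$

Since $\Delta\le72n\mu$, condition (13b) holds. Lemma 4.1 gives $R=P+\mathcal ED$ and a new state.

The quantities $\Delta$, $\operatorname{tr}X$ and $\operatorname{tr}S$ are constant during the phase. By (12), $\langle X,S\rangle=n\mu\le\Delta/8$ throughout. Lemma 4.2 therefore provides the centered state for the next phase.

*The answers.* Along with the state we keep a linear isometry $J:\mathcal D\to\mathbb R^m$, which is extended whenever $\mathcal D$ grows. The operations (11) are answered as follows.

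- For $AR$, split $R=P+D$ and return $JD$.
- For $A^*y$, first make sure that $y\in J\mathcal D$. If it is not, add to $\mathcal D$ a matrix of unit norm orthogonal to $\mathcal P$, $\mathcal D$ and $X-I$, and let $J$ map it to the normalized component of $y$ orthogonal to the old $J\mathcal D$. Return $J^{-1}y$.
- For $(A\mathcal EA^*)^{-1}y$, obtain $R=J^{-1}y$ as in the previous case, split $R=P+\mathcal ED$, and return $JD$.

Call $A$ *compatible* if $AA^*=I$, $\mathcal P\subseteq\mathcal N(A)$, $\mathcal D\subseteq\mathcal R(A^*)$ and $A=J$ on $\mathcal D$. Every compatible $A$ gives all the answers returned so far. Indeed, $A^*JD=D$ for $D\in\mathcal D$, and in the third case $y=AR=A\mathcal ED=(A\mathcal EA^*)JD$.

*Two problems.* Since $2Q+1\le m\le N-Q-1$, there are at all times $m$-dimensional subspaces with

$$\mathcal D\subseteq\mathcal R_1\subseteq(\mathcal P+\operatorname{span}\{X-I\})^\perp,\qquad\mathcal D+\operatorname{span}\{S-I\}\subseteq\mathcal R_2\subseteq\mathcal P^\perp .$$

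For $j=1,2$, extend $J$ to an isometry of $\mathcal R_j$ onto $\mathbb R^m$, and let $A_j$ be this extension composed with $\Pi_{\mathcal R_j}$. Both maps are compatible. In particular, the method stays within its bounds $F$ and $Q$ on our answers, and it returns the same number for the two normalized problems.

The matrix $X$ is feasible for $A_1$, so the first optimal value is at most $\operatorname{tr}X$. If $\bar X$ is feasible for $A_2$, then $\langle\bar X-I,S-I\rangle=0$, which gives $\operatorname{tr}\bar X\ge n-\operatorname{tr}S$. By (12), the two optimal values differ by at least $\Delta-\langle X,S\rangle\ge\frac78\Delta$.

*The count.* Suppose that Lemma 4.2 was applied $p$ times. Then $2\varepsilon n\ge\frac78\cdot\frac9{16}\,n\,4^{-p}$. Hence $4^p\ge1/(5\varepsilon)\ge\varepsilon^{-1/2}$, and $p\ge\frac13\log(1/\varepsilon)$. On the other hand,

$$p\le\frac{2F}\ell\le\frac{4F}\beta\sqrt{\frac Kn}\le\frac4\beta\sqrt{\frac{2FQ}n}.$$

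It follows that $FQ\ge\beta^2n\log^2(1/\varepsilon)/288$. ∎

Theorem 4.4 applies even to methods that only estimate the optimal value. It makes no assumption that the iterates are feasible or follow the central path. Together with Theorem 3.4 it determines the trade-off.

**Corollary 4.5.** *Consider black-box methods for the task of Theorem 4.4.*

*(a) If $\log^2(3/\varepsilon)\le F\le\sqrt n\log(3/\varepsilon)$, the least worst-case number of operations with at most $F$ factorizations is $\Theta(n\log^2(1/\varepsilon)/F)$.*

*(b) Let a factorization cost as much as $\rho$ operations, where $\rho\le n$ is a positive integer. The least worst-case total cost is $O(\sqrt{\rho n}\log(1/\varepsilon))$ and $\Omega(\min\{n,\sqrt{\rho n}\log(1/\varepsilon)\})$. For fixed $\varepsilon$ it is $\Theta(\sqrt{\rho n})$.*

*Proof.* The upper bounds follow from Theorem 3.4, with $\kappa=\lceil4n\log^2(3/\varepsilon)/F^2\rceil\le n$ in (a) and $\kappa=\rho$ in (b). The lower bound in (a) is Theorem 4.4. For (b), apply that theorem to a method of total cost $\chi$, with $Q=\chi$ and $F=\max\{1,\lfloor\chi/\rho\rfloor\}$. ∎

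With $\kappa=\rho$, the direct and the iterative solver do the same amount of work up to a constant. Such a balance also arises when the two run side by side, as suggested in [5].

### 4.2 Solving the systems without forming the Schur complement

With $\kappa=n$, Algorithm 1 solves $600n$ consecutive systems with one Schur complement. This is few enough for a block Krylov representation of the inverse to serve as the factorization.

We use the following results of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [4, Theorem 2.1, Corollary 3.1 and Appendix A]. Let $M\succ0$ have order $qn$, and let $V$ consist of $q$ copies of $I_n$ stacked vertically. Put

$$\Lambda=\operatorname{diag}(\lambda_1I_n,\dots,\lambda_qI_n),\qquad\hat M=\Lambda M\Lambda,\qquad\Theta=\begin{pmatrix}V&\hat MV&\cdots&\hat M^{q-1}V\end{pmatrix}.$$

Then $\det\Theta$ is a nonzero polynomial in $\lambda_1,\dots,\lambda_q$. When $\Theta$ and $\Lambda$ are nonsingular,

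$$M^{-1}=\Lambda\Theta\,(\Theta^T\hat M\Theta)^{-1}\Theta^T\Lambda. \tag{15}$$

The matrix $\Theta^T\hat M\Theta$ is block Hankel, with blocks $V^T\hat M^jV$, $j=1,\dots,2q-1$. From these blocks, $\tilde O(n^3q)$ operations give its inverse as a difference of two products of a block Hankel and a block Toeplitz matrix.

**Proposition 4.6.** *Let $M\succ0$ have order $m$, where $n\le m\le n^2$, and be available through matrix-vector products. There is a randomized preprocessing that succeeds with probability one, uses $O(m)$ products and $\tilde O(mn^2)$ other operations, and leaves $O(mn)$ stored numbers. Thereafter each system with $M$ can be solved with $O(m/n)$ products and $\tilde O(mn)$ other operations.*

*Proof.* Let $q=\lceil m/n\rceil$, and extend $M$ by an identity block to order $qn$. Draw the $\lambda_j$ independently and uniformly from $[1,2]$, so that $\Theta$ is nonsingular with probability one. The blocks $V^T\hat M^jV$ require fewer than $2qn$ products and $O(qmn)=O(mn^2)$ other operations. The inverse representation costs $\tilde O(n^3q)=\tilde O(mn^2)$ and consists of $O(q)$ blocks of order $n$.

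In (15), multiplication by $\Theta^T$, or by $\Theta$ using Horner's rule, takes $q-1$ products and $O(qm)=O(mn)$ other operations. Each block Hankel or block Toeplitz factor is applied by $n^2$ fast multiplications of polynomials of degree $O(q)$, at cost $\tilde O(mn)$. ∎

### 4.3 Complexity

Let $\operatorname{nnz}(A)$ denote the total number of nonzero entries in the constraint matrices.

**Theorem 4.7.** *Consider (SDP) with $m\ge n$ and a starting point that satisfies (6), and let $0<\varepsilon<1$. Apply Algorithm 1 with $\kappa=n$, and solve the systems as in Proposition 4.6. With probability one, a strictly feasible pair with gap at most $\varepsilon n\mu_0$ is found in*

$$\tilde O\big(m\,(\operatorname{nnz}(A)+n^\omega)\log(3/\varepsilon)\big)$$

*arithmetic operations.*

*Proof.* By Theorem 3.4 there are $\lceil\log(3/\varepsilon)\rceil$ iterations. A product $y\mapsto A(W(A^*y)W)$ with the Schur complement costs $O(\operatorname{nnz}(A)+n^\omega)$. In one iteration, the preprocessing and the $600n$ solves together use $O(m)$ such products and $\tilde O(mn^2)$ other operations.

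Forming a right-hand side and recovering the pair in (5) cost $O(\operatorname{nnz}(A)+n^\omega)$. A barrier step costs $\tilde O(n^\omega)$, by Lemmas 3.2 and A.2. Each of these is done $600n=O(m)$ times. ∎

The bound removes the term $m^3$ from the cutting-plane bound $\tilde O(m(\operatorname{nnz}(A)+n^\omega+m^2))$ of Lee, Sidford and Wong [12]. Up to subpolynomial and accuracy factors, the interior-point bounds of [10] and [9] are

$$\sqrt n\,(mn^2+m^\omega+n^\omega)\qquad\text{and}\qquad\sqrt n\,(m^2+n^4)+m^\omega+n^{2\omega}.$$

Song and Zhang [21] obtain improvements for problems with few constraints. See also [25].

Theorem 4.7 is strongest for many sparse constraints. If $m$ and $\operatorname{nnz}(A)$ are of order $n^2$, it gives $n^{2+\omega}$, whereas the best earlier bound known to us is $n^{2\omega}+n^{4.5}$. With ordinary matrix multiplication this is $n^5$ in place of $n^6$. An example is the Lovász theta number of a dense graph. There $C=-\mathbf 1\mathbf 1^T$, and (6) holds with $X_0=I/n$, $S_0=4nI+C$ and $\mu_0=4$.

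## 5 Conclusion

We have given a limited-memory interior-point method for which one factorization and $O(\kappa)$ solves make the progress of $\sqrt\kappa$ short steps, for every $\kappa$ up to the barrier parameter. For semidefinite problems, this trade-off is optimal among deterministic black-box methods in the range of Corollary 4.5. In that range, neither unlimited memory nor other scalings improve it by more than a constant. Combined with a block Krylov solver, the method gains each digit of accuracy at about the cost of $m$ conjugate gradient steps.

The results have several limitations. The lower bound does not cover randomized methods, or methods that read the entries of $A$ or of the factors. It also stops growing at order $n$, so for $F$ of order $\log(1/\varepsilon)$ the two bounds differ by a factor $\log(1/\varepsilon)$. Theorem 4.7 relies on exact arithmetic, as does the finite termination of conjugate gradients, and we make no claim about its bit complexity. The constants have not been optimized, and the method has not been tested numerically.

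## Appendix

The first lemma converts part of a bounded positive semidefinite matrix into one large rank-one term, while preserving a given set of linear functionals. Its small steps in a changing subspace resemble the walks used in discrepancy theory [16].

**Lemma A.1.** *Let $0\preceq Y\preceq I$ and $t>0$ satisfy $\operatorname{tr}(I-Y)+t\le n/200$. Let $\mathcal C\subseteq\mathcal S^n$ be a subspace with $I\in\mathcal C$ and $\dim\mathcal C\le n/100$. Let $\mathcal V\subseteq\mathbb R^n$ be a subspace with $\dim\mathcal V>n/50$. Then there are $e\in\mathcal V$ and $0\preceq Y'\preceq Y$ with*

$$\|e\|^2=t,\qquad\operatorname{tr}Y'=\operatorname{tr}Y-t,\qquad Y'+ee^T-Y\perp\mathcal C .$$

*Assume in addition that $\mathcal V=\mathbb R^n$, and that at most $n/400$ matrices $\Gamma_j\in\mathcal C$ are given with $0\preceq\Gamma_j\preceq I$ and $\operatorname{tr}\Gamma_j\ge n/2$. Then $e$ can be chosen so that $e^T\Gamma_je\ge t/4$ for all $j$.*

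*Proof.* Choose an integer $p\ge2t$. Starting from $e=0$ and $Y'=Y$, we make $p$ updates

$$e\leftarrow e+h,\qquad Y'\leftarrow Y'-hh^T,\qquad\|h\|^2=t/p\le\tfrac12 .$$

We take $h$ from the subspace $\mathcal H$ of vectors in $\mathcal V$ that satisfy two conditions:

- $h$ is orthogonal to $Me$ for all $M\in\mathcal C$;
- $h$ lies in the span of the eigenvectors of $Y'$ with eigenvalues at least $\frac12$.

At most $2\operatorname{tr}(I-Y')\le n/100$ eigenvalues of $Y'$ are below $\frac12$. Hence $\dim\mathcal H\ge\dim\mathcal V-n/50>0$.

The second condition keeps $Y'\succeq0$. An update changes $Y'+ee^T$ by $eh^T+he^T$, which is orthogonal to $\mathcal C$ by the first condition. That condition also shows that $e^TMe$ increases by exactly $h^TMh$ for $M\in\mathcal C$. Taking $M=I$ gives $\|e\|^2=t$ at the end.

For the second part, it suffices to find in each update a nonzero $h\in\mathcal H$ with $h^T\Gamma_jh\ge\|h\|^2/4$ for all $j$. We may assume that $n\ge400$, since otherwise no $\Gamma_j$ is given. Let $h$ be a standard Gaussian vector in $\mathcal H$, whose codimension is at most $n/50$. Each $h^T\Gamma_jh$ has mean at least $0.4n$, and $\|h\|^2$ has mean at most $n$. All these variables have variance at most $2n$. Chebyshev's inequality gives

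$$\Pr(h^T\Gamma_jh<0.3n)\le200/n,\qquad\Pr(\|h\|^2>1.2n)\le50/n .$$

The probabilities sum to at most $\frac12+50/n<1$, so a suitable $h$ exists. ∎

The second lemma shows that the barrier step for (SDP) needs no exact eigenvalue decomposition.

**Lemma A.2.** *Consider a barrier step of Algorithm 1 for (SDP) at a point $W\succ0$, with an argument of norm at most $25n$ in $\|\cdot\|_W$. The step can be carried out in $O(n^\omega\log(2n))$ operations.*

*Proof.* Compute a Cholesky factorization $W=GG^T$, and apply the congruence $G^{-1}(\cdot)G^{-T}$. The task becomes to find $U\succ0$ with $\|U-U^{-1}-Z\|\le\eta$, where $\|Z\|\le25n$. Let

$$Y_0=Z^2+4I,\qquad Y_{i+1}=\tfrac12(Y_i+Y_i^{-1}Y_0),\qquad U_i=\tfrac12(Z+Y_i).$$

All these matrices are functions of $Z$, so it suffices to consider one eigenvalue $z$. Put $y=\sqrt{z^2+4}$ and $u=\frac12(z+y)$. Then $u-1/u=z$ and $u\ge1/y$. We have $y_0\ge y$ and

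$$0\le y_{i+1}-y=\frac{(y_i-y)^2}{2y_i}\le\frac{y_i-y}2 .$$

Thus $u_i\ge u>0$. The derivative of $t-1/t$ is at most $1+y^2$ for $t\ge u$, so

$$|u_i-1/u_i-z|\le(1+y^2)\,y^2\,2^{-i}.$$

Since $y$ and $1/\eta$ are $O(n)$, $O(\log(2n))$ iterations suffice. The Cholesky factorization, the congruences and each iteration cost $O(n^\omega)$. ∎
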